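# A short proof of the comparison theorems for alternating double splitting schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nandi, Mishra and Mishra studied two alternating double splitting (ADS) schemes for a matrix $A$ with $A^\dagger\ge0$. For one weak regular and one regular double proper splitting, they gave entrywise conditions under which each ADS scheme converges at least as fast as the two underlying iterations, and conditions under which one ADS scheme is at least as fast as the other. We prove these results together by induction on the iteration errors, without Perron–Frobenius theory or any earlier theorem on splittings. The original range, null space, eigenvalue and inverse-positivity assumptions attached to the preconditioned systems turn out to be unnecessary. For a non-negative right-hand side and zero starting vectors, the comparisons hold entrywise at every step.

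## 1. Introduction

Consider the linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m. \tag{1.1}$$
In 1974, Berman and Plemmons [3] used proper splittings to approximate its minimum norm least-squares solution $A^\dagger b$. A double splitting $A=P-R+S$ leads to the two-step iteration
$$x^{k+1}=P^\dagger Rx^k-P^\dagger Sx^{k-1}+P^\dagger b. \tag{1.2}$$
It was studied by Woźnicki [12] and by Shen and Huang [11] for non-singular matrices, and by Jena *et al.* [5] for rectangular ones. In another direction, Benzi and Szyld [2] analysed the alternation of two single splittings, and Mishra [9] extended their work to rectangular matrices. In 2019, Li *et al.* [6] alternated two double splittings of a non-singular matrix.

In 2020, Nandi, Mishra and Mishra [10] carried this last method, the TG-ADS scheme, over to rectangular matrices and added a second one, the HT-ADS scheme. Their main result has three parts. Each assumes $A^\dagger\ge0$, a weak regular first splitting, a regular second splitting, and entrywise inequalities recalled in Section 3.3.

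- The TG-ADS scheme is at least as fast as both iterations (1.2) (Theorem 3.6, [10]).
- The same holds for the HT-ADS scheme (Theorem 3.18, [10]).
- The HT-ADS scheme is at least as fast as the TG-ADS scheme (Theorem 3.20, [10]).

The argument in [10] is the only one known to us for these statements. It attaches a preconditioned system to each scheme and shows, under further assumptions, that this system inherits a double proper splitting. It then applies a convergence theorem from [5] and makes a separate Perron vector computation for each comparison. One inference used for the first two parts is not valid as written (see Example 4.3).

The aim of this article is to prove all three parts more simply and without those further assumptions. We start each error recursion at the matrix $A^\dagger$. The resulting sequence decreases, and its rate of decay is exactly the spectral radius. A single identity then compares any two such sequences.

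Several ingredients have precedents. Alefeld and Volkmann [1] compared methods through monotone iterates. Marek and Szyld [7] showed that this kind of comparison is not equivalent to a comparison of spectral radii, so the link has to be proved; here it is Theorem 3.1. The hypotheses of Theorem 3.2 are modelled on the comparison theorems of Elsner [4] for single splittings and of [11, 8, 5] for double splittings. The observation that alternation enlarges the matrix multiplying $b$ is used in [2, 9]. Our contribution is the direct argument that joins these ideas for rectangular two-step schemes.

Section 2 fixes the notation. Section 3 contains the complete proof, and Section 4 gives three examples. Theorem numbers quoted from [10] refer to its arXiv version.

## 2. Prerequisites

We write $\operatorname{ran}A$, $\ker A$ and $A^\dagger$ for the range, the null space and the Moore–Penrose inverse of $A$. The matrices $AA^\dagger$ and $A^\dagger A$ are the orthogonal projections onto $\operatorname{ran}A$ and $\operatorname{ran}A^\dagger=(\ker A)^\perp$, respectively.

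### 2.1. Spectral radius and non-negative matrices

Inequalities and absolute values are taken entrywise, and $\|\cdot\|$ is the $\infty$-norm. The matrix $A$ is *semi-monotone* if $A^\dagger\ge0$. The only fact about the spectral radius that we need is Gelfand's formula: $\rho(T)=\lim_k\|T^k\|^{1/k}$ for every square matrix $T$.

### 2.2. Double proper splittings

A decomposition $A=P-R+S$ is a *double proper splitting* if $\operatorname{ran}P=\operatorname{ran}A$ and $\ker P=\ker A$. Following [5], it is

- *regular* if $P^\dagger\ge0$, $R\ge0$ and $S\le0$;
- *weak regular* if $P^\dagger\ge0$, $P^\dagger R\ge0$ and $P^\dagger S\le0$.

Every regular splitting is weak regular. For any double proper splitting we have $\operatorname{ran}P^\dagger=\operatorname{ran}A^\dagger$, $PP^\dagger=AA^\dagger$ and $P^\dagger P=A^\dagger A$. Hence
$$P^\dagger(R-S)A^\dagger=P^\dagger(P-A)A^\dagger=A^\dagger-P^\dagger. \tag{2.1}$$

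## 3. Main results

Throughout this section, $A$ is semi-monotone.

### 3.1. Formulation of the ADS schemes

Let $A=P_1-R_1+S_1=P_2-R_2+S_2$ be double proper weak regular splittings, and put
$$B_i=P_i^\dagger R_i\ge0,\qquad C_i=-P_i^\dagger S_i\ge0.$$
Every scheme considered in [10] has the form
$$x^{k+1}=Bx^k+Cx^{k-1}+Kb,\quad\text{with iteration matrix}\quad T=\begin{pmatrix}B&C\\ I&0\end{pmatrix}. \tag{3.1}$$
Table 1 lists the coefficients and may be taken as the definition of the schemes.

**Table 1.** Coefficients of the schemes.

| Scheme | Iteration matrix | $B$ | $C$ | $K$ |
|---|---|---|---|---|
| (1.2), $i=1,2$ | $T_i$ | $B_i$ | $C_i$ | $P_i^\dagger$ |
| TG-ADS | $W_{12}$ | $B_2+C_2B_1$ | $C_2C_1$ | $P_2^\dagger+C_2P_1^\dagger$ |
| HT-ADS | $\mathcal W_{12}$ | $C_2+B_2B_1$ | $B_2C_1$ | $P_2^\dagger+B_2P_1^\dagger$ |

Call a scheme (3.1) *admissible* if $B$ and $C$ are non-negative, their columns lie in $\operatorname{ran}A^\dagger$, and
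$$(B+C)A^\dagger=A^\dagger-K,\qquad K\ge P^\dagger\ge0, \tag{3.2}$$
for some $P\in\mathbb R^{m\times n}$ with $\operatorname{ran}P^\dagger=\operatorname{ran}A^\dagger$.

*All the schemes in Table 1 are admissible.* Take $P=P_i$ in the first row and $P=P_2$ in the other two. Then only the equality in (3.2) needs checking. For the first row it is (2.1). For the second row, two applications of (2.1) give
$$B_2A^\dagger+C_2(B_1+C_1)A^\dagger=(B_2+C_2)A^\dagger-C_2P_1^\dagger=A^\dagger-P_2^\dagger-C_2P_1^\dagger.$$
The third row is the second with $B_2$ and $C_2$ interchanged.

### 3.2. Convergence analysis

Define the *error matrices* of an admissible scheme by
$$E_{-1}=E_0=A^\dagger,\qquad E_{k+1}=BE_k+CE_{k-1}\quad(k\ge0). \tag{3.3}$$
They are non-negative, and $E_k=A^\dagger AE_k$ because their columns lie in $\operatorname{ran}A^\dagger$. By (3.2), the iterates started at $x^{-1}=x^0=0$ satisfy $A^\dagger b-x^k=E_kb$.

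**Theorem 3.1.** *For an admissible scheme, $E_k\le E_{k-1}$ for all $k\ge0$, and*
$$\rho(T)=\lim_{k\to\infty}\|E_k\|^{1/k}<1.$$

*Proof.* We have $E_1=A^\dagger-K\le E_0=E_{-1}$. By induction the sequence $(E_k)$ decreases, and being non-negative it converges. The matrices $F_k=E_{k-1}-E_{k+1}$, $k\ge0$, obey the same recurrence and satisfy
$$F_k\to0,\qquad 0\le F_k\le E_{k-1},\qquad F_1\ge F_0=K\ge P^\dagger.$$

Let $\lambda\ne0$ be any complex eigenvalue of $T$. The lower block $x$ of a corresponding eigenvector is non-zero, and $\lambda^2x=\lambda Bx+Cx$. Since the columns of $B$ and $C$ lie in $\operatorname{ran}P^\dagger$, we can write $x=P^\dagger v$ with $v\in\mathbb C^m$. Put $u=(1+|\lambda|)|v|$. Then
$$|\lambda^kx|\le F_ku$$
holds for $k=0,1$. It follows for all $k$ by induction, because $|\lambda^{k+1}x|\le B|\lambda^kx|+C|\lambda^{k-1}x|$. Now $F_k\to0$ gives $|\lambda|<1$, and $F_k\le E_{k-1}$ gives $|\lambda|\le\liminf\|E_k\|^{1/k}$.

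Conversely, $E_k$ is the upper block of $T^k\binom{A^\dagger}{A^\dagger}$, so $\limsup\|E_k\|^{1/k}\le\rho(T)$ by Gelfand's formula. ∎

### 3.3. Comparison results

For two admissible schemes, write $T\preceq T'$ if their error matrices satisfy $E_k\le E'_k$ for all $k$. This relation is transitive, and Theorem 3.1 shows that
$$T\preceq T'\quad\Longrightarrow\quad\rho(T)\le\rho(T')<1. \tag{3.4}$$

**Theorem 3.2.** *Let $(B,C,K)$ and $(B',C',K')$ be admissible schemes with $B\ge B'$. Then $T\preceq T'$ in each of the following cases:*

*(i) $KA\ge K'A$;*

*(ii) $K\ge K'$, and one of the two schemes is the iteration (1.2) of a double proper regular splitting $A=P-R+S$.*

*Proof.* Let $(X_k)$ be the error matrices of either scheme in case (i), and of the regular one in case (ii). Fix $k\ge0$. For any $Z$ with $X_{k-1}=A^\dagger Z$, equation (3.2) gives
$$(B'X_k+C'X_{k-1})-(BX_k+CX_{k-1})=(K-K')Z+(B-B')(X_{k-1}-X_k). \tag{3.5}$$
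The last term is non-negative by Theorem 3.1. We choose $Z$ so that $(K-K')Z\ge0$ as well.

In case (i), take $Z=AX_{k-1}$.

In case (ii), it suffices to write each $X_j$ as $A^\dagger$ times a non-negative matrix. For $j\le0$ that matrix is $I$. For $j\ge1$ we have $X_j=P^\dagger(RX_{j-1}-SX_{j-2})$ and $A^\dagger PP^\dagger=A^\dagger$, so
$$X_j=A^\dagger(P-R+S)X_j=A^\dagger\big[R(X_{j-1}-X_j)-S(X_{j-2}-X_j)\big].$$
The bracket is non-negative because $R\ge0$, $S\le0$ and $(X_j)$ decreases.

Thus (3.5) is non-negative for every $k\ge0$. Both error sequences start at $A^\dagger$, and induction now gives
$$E_{k+1}\le BX_k+CX_{k-1}\le B'X_k+C'X_{k-1}\le E'_{k+1},$$
since the induction hypothesis implies $E_j\le X_j\le E'_j$ for $j\le k$. ∎

The main theorem can now be read off from Table 1. To state it in the notation of [10], put
$$\widehat A=(I-S_2P_1^\dagger)A,\qquad \widehat R=R_2-S_2P_1^\dagger R_1,$$
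$$\widehat{\mathcal A}=(I+R_2P_1^\dagger)A,\qquad \widehat{\mathcal R}=R_2P_1^\dagger R_1-S_2.$$
The matrices called $\widehat P$ and $\widehat{\mathcal P}$ in [10] both equal $P_2$.

**Theorem 3.3.** *Let $A=P_1-R_1+S_1=P_2-R_2+S_2$ be double proper weak regular splittings of a semi-monotone matrix $A\in\mathbb R^{m\times n}$. Then $T_1$, $T_2$, $W_{12}$ and $\mathcal W_{12}$ have spectral radius less than $1$, and the following hold.*

*(a) If the second splitting is regular, then $W_{12}\preceq T_2$.*

*(b) If the second splitting is regular and $P_2^\dagger R_2+P_2^\dagger S_2\le0$, then $\mathcal W_{12}\preceq T_2$.*

*(c) If $P_1^\dagger R_1\ge P_2^\dagger R_2$ and $P_2^\dagger S_2\ge P_1^\dagger S_1$, then $T_2\preceq T_1$.*

*(d) If $P_2^\dagger\widehat{\mathcal R}\ge P_2^\dagger\widehat R$ and $P_2^\dagger\widehat{\mathcal A}\ge P_2^\dagger\widehat A$, then $\mathcal W_{12}\preceq W_{12}$.*

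*In particular,*
$$\begin{aligned}
\rho(W_{12})&\le\min\{\rho(T_1),\rho(T_2)\}<1&&\text{under the hypotheses of (a) and (c)},\\
\rho(\mathcal W_{12})&\le\min\{\rho(T_1),\rho(T_2)\}<1&&\text{under the hypotheses of (b) and (c)},\\
\rho(\mathcal W_{12})&\le\rho(W_{12})<1&&\text{under the hypotheses of (d)}.
\end{aligned}$$

*Proof.* Convergence follows from Theorem 3.1.

(a), (b) Both ADS schemes have $K\ge P_2^\dagger$. The TG-ADS scheme has $B\ge B_2$. Under the hypothesis of (b), the HT-ADS scheme has $B\ge C_2\ge B_2$. Apply Theorem 3.2(ii).

(c) The hypothesis says that $B_2\le B_1$ and $C_2\le C_1$. Use induction in (3.3).

(d) The pair $(B,KA)$ equals $(P_2^\dagger\widehat{\mathcal R},P_2^\dagger\widehat{\mathcal A})$ for the HT-ADS scheme and $(P_2^\dagger\widehat R,P_2^\dagger\widehat A)$ for the TG-ADS scheme. Apply Theorem 3.2(i).

The three displayed conclusions follow from (3.4). ∎

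**Remark 3.1.** The three displayed conclusions are those of Theorems 3.6, 3.18 and 3.20 of [10]. The following assumptions appear in those theorems and were not needed:

- the conditions on the ranges and null spaces of $R_2$ and $S_2$;
- that $1$ is not an eigenvalue of $S_2P_1^\dagger$, and that $-1$ is not an eigenvalue of $R_2P_1^\dagger$;
- $\widehat A^\dagger\ge0$ and $\widehat{\mathcal A}^\dagger\ge0$;
- for the third conclusion, that the second splitting is regular rather than weak regular.

The non-singular versions (Corollaries 3.7, 3.19 and 3.21, [10]) are the special case $A^\dagger=A^{-1}$.

**Remark 3.2.** Three further results of [10] follow at once. Suppose that the second splitting is regular, $P_1^\dagger\le P_2^\dagger$ and $B_1\le B_2$. Theorems 3.3(a) and 3.2(ii) give $W_{12}\preceq T_2\preceq T_1$, which proves Theorem 3.8, [10]. Theorem 3.2(i), applied to two TG-ADS schemes, proves Theorems 3.12 and 3.14, [10].

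## 4. Numerical results

The examples below can be checked by hand and are not used in the proofs. The first shows that Theorem 3.3 covers splittings excluded in [10].

**Example 4.1.** Let $A=(1\;\;1)$, and for $i=1,2$ take $P_i=(2\;\;2)$, $R_i=(1\;\;0)$ and $S_i=(0\;\;{-1})$. These are double proper regular splittings of a semi-monotone matrix. The assumption $\ker S_2\supseteq\ker P_2$ of [10] fails, but Theorem 3.3(a) and (c) apply. Indeed,
$$\rho(W_{12})=\frac{5+\sqrt{89}}{32}\approx0.451,\qquad \rho(T_1)=\rho(T_2)=\frac{1+\sqrt{17}}{8}\approx0.640.$$

The next example shows that the inequality assumed in Theorem 3.3(b) cannot simply be omitted.

**Example 4.2.** Let $A=1$, $(P_1,R_1,S_1)=(4,0,-3)$ and $(P_2,R_2,S_2)=(2,1,0)$. Both splittings are regular, yet $\rho(\mathcal W_{12})=\sqrt{3/8}>1/2=\rho(T_2)$.

We finally turn to the inference mentioned in Section 1. Let $x_1$ be the upper block of a Perron vector of $W_{12}$. The proof of Theorem 3.4, [10] passes from $(I-S_2P_1^\dagger)Ax_1\ge0$ to $Ax_1\ge0$, and later proofs there reuse this step. The implication can fail.

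**Example 4.3.** Let
$$A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\quad P_1=\begin{pmatrix}8/3&-1\\-4/3&2\end{pmatrix},\quad P_2=\begin{pmatrix}2&0\\-1&3/2\end{pmatrix},\quad P_3=5I.$$
Put $R_i=P_i-A$ and $S_i=0$ for $i=1,2$, and put $R_3=0$ and $S_3=A-P_3$. Then $A^{-1}\ge0$ and
$$P_1^{-1}=\begin{pmatrix}1/2&1/4\\1/3&2/3\end{pmatrix}\ge P_2^{-1}=\begin{pmatrix}1/2&0\\1/3&2/3\end{pmatrix},$$
$$B_1=\begin{pmatrix}1/4&0\\0&0\end{pmatrix},\quad B_2=\begin{pmatrix}0&1/2\\0&0\end{pmatrix},\quad C_3=\frac15\begin{pmatrix}3&1\\1&3\end{pmatrix}.$$
So the first two splittings are weak regular and the third is regular. For $i=1,2$, the TG-ADS matrix $W_{i3}$ built from splittings $i$ and $3$ has $B=C_3B_i$ and $C=0$. Therefore
$$\rho(W_{13})=\frac3{20}>\frac1{10}=\rho(W_{23}).$$
The matrices $\widehat A_i=(I-S_3P_i^{-1})A=5(I-C_3B_i)$ have non-negative inverses. Up to scaling, the Perron vector of $W_{13}$ has upper block $x_1=(3,1)^t$. It satisfies $\widehat A_1x_1\ge0$, whereas $Ax_1=(5,-1)^t$.

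These data also satisfy all the hypotheses of Theorem 3.10, [10], with its alternative (2), namely $P_1^\dagger S_1\ge P_2^\dagger S_2$. That theorem asserts $\rho(W_{13})\le\rho(W_{23})$, so it fails under this alternative. The three main theorems of [10] remain true, by Theorem 3.3.

## 5. Conclusions

For double proper weak regular splittings of a semi-monotone matrix, we have shown the following.

- Both ADS schemes converge with no further assumption. Each spectral radius is the decay rate of one decreasing sequence of non-negative matrices.
- The three main comparison theorems of [10] follow by induction on these sequences, using the identity (3.5). They hold under the reduced hypotheses of Theorem 3.3.
- Under the same hypotheses, with $b\ge0$ and zero starting vectors, the errors are ordered entrywise at every step.
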